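\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{lemmas}{Useful lemmas}
\theoremstyle{remark}
\newtheorem*{intuition}{Intuition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Travelling salesman-based sampling with many shots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shortest path through $N$ points drawn from a density $\pi$ samples space with a density proportional to $\pi^{(d-1)/d}$. In magnetic resonance imaging (MRI), one long path must usually be replaced by many short shots, which often run from the centre of the Fourier domain to its edge. We ask what the shortest family of such shots through the same points samples. When the shots have bounded length, the power law fails. It is replaced by a convex variational problem that contains both the Beardwood--Halton--Hammersley theorem and Beckmann's form of optimal transport. We solve this problem for radial densities, characterize the radial targets that can be reached, and derive the density of the initial drawing. We also show that the first shots are almost free: the extra length grows like the power $d/(d-1)$ of their normalized number, up to logarithms.
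\end{abstract}

\section{Introduction}

Compressed sensing recommends measuring the Fourier transform of an image at random frequencies, drawn from a suitable density $\tilde\pi$~\cite{lustig}. An MRI scanner, however, moves along curves. Chauffert, Ciuciu, Kahn and Weiss~\cite{cckw,cckw2} meet this constraint by drawing $N$ points from a density $\pi$ and solving the travelling salesman problem (TSP). They prove that the resulting path is asymptotically distributed like $\pi^{(d-1)/d}$, so that one should take $\pi\propto\tilde\pi^{d/(d-1)}$.

This path has length of order $N^{(d-1)/d}$, whereas the magnetic resonance signal dies out soon after each excitation. A scan is therefore divided into \emph{shots} of bounded length. In radial, spiral and optimized designs~\cite{sparkling}, the shots commonly run from the centre of the Fourier domain to its edge. \emph{Which density is sampled by the shortest family of $M$ such shots through the $N$ points, and how should the points be drawn to obtain a given one?} Shots of bounded length correspond to $M$ of order $N^{(d-1)/d}$. Visiting the points and reaching the edge then have comparable costs, and neither can be neglected.

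In this work, we show that the answer is governed by one convex function $\varphi$, whose value at $0$ is the Beardwood--Halton--Hammersley constant~\cite{bhh}. We obtain the limit length for every density and every distribution of endpoints, and the limit sampling density in the radial case. We then study $\varphi$ at both ends. At infinity we find its exact rate of approach to the diagonal, which shows that the correction exponent $d/(d-1)$ becomes $1/2$ where the shots are crowded. At zero we prove $\varphi'(0)=0$. Thus the two costs do not add up, even to first order.

The same critical scale appears in capacitated vehicle routing, where the radial cost and the tour cost are classically combined through bounds or additive approximations~\cite{hrk,daganzo,mz}. The limit theorems for Euclidean functionals~\cite{yukich}, like a recent one for covering routes~\cite{covering}, treat distant regions separately, while here the regions are coupled by the conservation of shots. The closest limit theorem that we know of is the homogenization of minimum-cost flows on random graphs~\cite{gmp}. It also leads to a problem of Beckmann's type~\cite{beckmann,santambrogio}, but its flows need not form paths that visit every point. We use the standard tools of that area, subadditivity and blow-up~\cite{fm}. The study of $\varphi$ borrows the use of volume-preserving maps from~\cite{bd} and the idea of Besicovitch's cube inequality~\cite{besicovitch}.

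Section~\ref{notations} fixes the notation. Section~\ref{main} states and proves the theorems. Section~\ref{algo} turns them into a design rule, and Section~\ref{mri} draws two consequences for MRI.

\section{Notation and definitions}
\label{notations}

Let $d\ge2$ and put
\[
\alpha=\frac{d-1}{d},\qquad q=\frac{d+1}{d-1}=\frac2\alpha-1 .
\]
The domain $\Omega\subset\R^d$ is compact and convex, with nonempty interior. The points $x_1,x_2,\dots$, called \emph{cities}, are independent with density $\pi$ on $\Omega$, and $X_N=\{x_i\}_{i\le N}$. By~\cite{bhh}, the shortest closed tour through $N$ uniform points of $[0,1]^d$ almost surely has length $(\beta+o(1))N^\alpha$, where $\beta=\beta(d)>0$. We write $|A|$ for the volume of $A$. Unless stated otherwise, constants $C$ depend only on $d$.

A \emph{shot} is an oriented polygonal path in $\Omega$. A \emph{scheme} is a family of $M$ shots whose union contains $X_N$. Throughout, $M=M_N\ge1$ and
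\[
M/N^\alpha\to m\in[0,\infty).
\]
We consider two rules for the endpoints.
\begin{itemize}
\item \emph{Centre-out.} The domain is the unit ball. Each shot starts at $0$ and ends anywhere on the unit sphere.
\item \emph{Prescribed.} The initial points $y_1,\dots,y_M$ and the final points $z_1,\dots,z_M$ are given, and may be paired in any way. They depend on $N$, and $N^{-\alpha}\sum\delta_{y_k}\to\nu_-$, $N^{-\alpha}\sum\delta_{z_k}\to\nu_+$ weakly.
\end{itemize}
The least total length of a scheme obeying the rule is $T_N$. A sequence of such schemes is \emph{asymptotically optimal} if their lengths are $T_N+o(N^\alpha)$.

A \emph{network} $G$ is a finite directed multigraph with vertices in $\R^d$ and straight edges. A scheme is viewed as a network having the cities among its vertices. We denote by $\mu_G$ the arclength measure of $G$, counted with multiplicity, and by $T(G)$ its mass. The \emph{flux} $\vec G$ is the vector measure obtained by weighting the arclength of each edge by its unit direction.

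\begin{definition}
The \emph{distribution} of a scheme $G_N$ is the probability measure $\tilde\Pi_N=\mu_{G_N}/T(G_N)$.
\end{definition}

\begin{definition}\label{defphi}
Draw uniform cities in $[0,1]^d$, and require $M=(u+o(1))N^\alpha$ shots to run from one face to the opposite face. Then $\varphi(u)$ is the almost sure limit of $N^{-\alpha}$ times the least total length. For $a>0$ and $v\ge0$, set
\[
F(a,v)=a\,\varphi(v/a),\qquad F(0,v)=v .
\]
\end{definition}

The existence of this limit is proved in Section~\ref{secphi}.

A \emph{field} is a compactly supported $\R^d$-valued measure $J=J^a dx+J^s$, where $J^s$ is the singular part. We associate with it the positive measure
\[
\Lambda_J=F(\pi^\alpha,|J^a|)\,dx+|J^s| .
\]
Its boundary $\partial J=-\operatorname{div}J$ is defined by $\langle\partial J,\psi\rangle=\int\nabla\psi\cdot dJ$, so that a shot from $y$ to $z$ has boundary $\delta_z-\delta_y$. We shall use the seminorm
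\[
\|J\|_*=\sup\{\langle\partial J,\psi\rangle:\ \psi\in C^1(\R^d),\ |\nabla\psi|\le1\}.
\]
It is at most the total variation of $J$, and it vanishes on closed polygons.

A field carried by $\Omega$ is \emph{admissible} for the prescribed rule if $\partial J=\nu_+-\nu_-$. It is admissible for the centre-out rule if $\partial J=m(\omega-\delta_0)$ for some probability measure $\omega$ on the sphere. Finally, $\sigma$ is the uniform probability on the sphere, and $\rho(x)\propto|x|^{1-d}$ is the probability density of straight spokes in the unit ball. In polar coordinates, $\rho\,dx=dr\otimes\sigma$.

\section{Main theorem}
\label{main}

The question of the introduction has the following answer.

\begin{theorem}\label{radial}
Take the centre-out rule with $m>0$. Let $\pi$ be radial, and continuous on $\{0<|x|<1\}$. Define
\begin{equation}\label{law}
\ell=\frac1m\int_\Omega F(\pi^\alpha,m\rho)\,dx,\qquad
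\tilde\pi=\frac{F(\pi^\alpha,m\rho)}{m\ell}.
\end{equation}
Almost surely, $T_N/M\to\ell$, and every asymptotically optimal sequence satisfies
\[
\tilde\Pi_N\stackrel{(d)}{\to}\tilde\pi .
\]
Moreover, the least possible length of the longest shot also tends to $\ell$ almost surely.
\end{theorem}

By the last statement, minimizing the length of the longest shot produces the same density as minimizing the total length.

\begin{intuition}
Near $x$, the cities are about $(N\pi)^{-1/d}$ apart, and $N^\alpha m\rho$ shots cross a unit area of the sphere through $x$. If the spacing is taken as the unit of length, the flux is $u=m\rho/\pi^\alpha$ and the length per unit volume is $\varphi(u)$. For large $u$, the shots are nearly straight and bend slightly to collect the cities, so $\varphi(u)\approx u$. For small $u$, one might expect $\varphi(u)\approx\beta+u$. But a closed tour cut at two distant places already provides two long shots at no cost, and this reuse removes the linear term.
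\end{intuition}

The theorem rests on two results. The first needs neither symmetry nor regularity.

\begin{theorem}\label{general}
Let $\pi$ be any density, and take either rule. Almost surely,
\[
\frac{T_N}{N^\alpha}\to\Phi:=\min\{\Lambda_J(\Omega):\ J\text{ admissible}\}.
\]
For every asymptotically optimal sequence, each weak limit point of $\tilde\Pi_N$ equals $\Lambda_J/\Phi$ for some minimizer $J$. The exceptional null set does not depend on the endpoints.
\end{theorem}

For $m=0$ this gives back the theorems of~\cite{bhh} and~\cite{cckw}. Where there are no cities, the integrand is $|J|$, as in Beckmann's formula for the transport cost. The second result describes what lies between these two cases.

\begin{theorem}\label{shape}
The function $\varphi$ is convex, nondecreasing and $C^1$ on $[0,\infty)$, and $\max(\beta,u)\le\varphi(u)\le\beta+u$. Moreover:
\begin{enumerate}
\item[(i)] $u^q(\varphi(u)-u)$ is positive and nondecreasing on $(0,\infty)$, and has a finite limit $c(d)$ as $u\to\infty$;
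\item[(ii)] $\varphi(u)\le\beta+Cu^{d/(d-1)}\log^{1/d}(1/u)$ for $0<u\le1/2$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{general}, then Theorem~\ref{shape}, then Theorem~\ref{radial}. To glue local solutions together, we allow the conservation of shots to fail and charge for its repair. For a finite set $X$ and a field $J$, let
\[
\cL(X,J)=\inf_G\big\{T(G)+\|\vec G-J\|_*\big\},
\]
over the networks in which the points of $X$ are vertices of a single connected component. Connectedness ignores orientation. The key step is the following.

\begin{proposition}\label{key}
Almost surely, both statements below hold.
\begin{enumerate}
\item[(a)] For every field $J$ carried by $\Omega$,
\[
\limsup_{N\to\infty} N^{-\alpha}\cL(X_N,N^\alpha J)\le\Lambda_J(\Omega).
\]
\item[(b)] Let $G_N$ be any schemes with $O(N^\alpha)$ shots. If $N^{-\alpha}\mu_{G_N}\to\mu$ and $N^{-\alpha}\vec G_N\to J$ weakly along a subsequence, then $\mu\ge\Lambda_J$.
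\end{enumerate}
\end{proposition}

We first collect five classical facts.

\begin{lemmas}\leavevmode
\begin{enumerate}
\item Any $n$ points in a set of diameter $D$ lie on a closed polygon of length at most $CDn^\alpha$. On the boundary of a cube of diameter $D$, the bound improves to $CDn^{(d-2)/(d-1)}$~\cite{yukich}.
\item If $\partial J$ is a finite integer combination of Dirac masses, then some network $H$ has $\partial\vec H=\partial J$ and $T(H)=\|J\|_*$. This is Kantorovich--Rubinstein duality together with the integrality of the assignment problem~\cite{santambrogio,schrijver}.
\item Suppose that the $\partial J_n$ are measures with bounded total variation, supported in a fixed compact set, and that $\partial J_n\to\partial J$ as distributions. Then $\|J_n-J\|_*\to0$, by the Arzel\`a--Ascoli theorem.
\item Suppose that the edges of a network $G$ in $\Omega$ split into $M$ shots and some closed walks, and that $X_N$ lies in one component. Then some scheme with the same endpoints has length at most $T(G)+2\diam\Omega$. Indeed, as long as a closed walk shares a vertex with another walk, insert it there. If the cities end up on a closed walk, attach it to a shot by a return trip. Discard the other closed walks.
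\item Let $Z_N$ be a function of $x_1,\dots,x_N$ that changes by $O(k^\alpha)$ when $k$ cities are moved, uniformly in $N$. Then $Z_N-\E Z_N=o(N^\alpha)$ almost surely~\cite{rhee}. Indeed, the sample is within Hamming distance $\varepsilon N$ of any given event of probability at least $1/2$, except with probability $2e^{-\varepsilon^2N}$~\cite{talagrand}. Apply this on both sides of a median, and note that the total oscillation of $Z_N$ is $O(N^\alpha)$.
\end{enumerate}
\end{lemmas}

Adding a closed polygon to $G$ does not change $\|\vec G-J\|_*$. For point sets lying in a common set of diameter $D$, Lemma~1 therefore gives
\begin{gather}
|\cL(X,J)-\cL(Y,K)|\le CD\,(\#(X\triangle Y))^\alpha+\|J-K\|_*,\label{smooth}\\
\cL\Big(\bigcup_{i\le k}Y_i,\sum_{i\le k}J_i\Big)\le\sum_{i\le k}\cL(Y_i,J_i)+CDk^\alpha.\label{sub}
\end{gather}

\subsection{The variational limit}

In this subsection $\varphi$ is constructed from $\cL$. Agreement with Definition~\ref{defphi} is checked in \eqref{box}.

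\begin{proof}[Proof of Proposition~\ref{key}]
\emph{Step 1: construction of $\varphi$.}
Let $\mathcal P$ be a Poisson process of intensity one. Fix $j\in\R^d$ and put $g(A)=\E\,\cL(\mathcal P\cap A,j\mathbf 1_A)$. Since $\cL(\emptyset,0)=0$, inequality \eqref{smooth} gives
\begin{equation}\label{crude}
g(A)\le|j|\,|A|+C\diam(A)\,|A|^\alpha .
\end{equation}
Let $f(j)=\liminf_{l\to\infty}l^{-d}g([0,l]^d)$. Let $A$ be bounded, with negligible boundary. Divide $RA$ into cubes of side $l$ and a remainder of volume $o(R^d)$. By \eqref{sub} and \eqref{crude},
\[
\limsup_{R\to\infty}\frac{g(RA)}{R^d}\le|A|\,\frac{g([0,l]^d)}{l^d}+C_A\,l^{1-d}.
\]
The upper limit is thus at most $f(j)|A|$. For an axis-parallel cube $Q\supset A$, inequality \eqref{sub} gives
\[
g(RQ)\le g(RA)+g(R(Q\setminus A))+O(R).
\]
Applying the upper bound to $Q\setminus A$, we conclude that
\begin{equation}\label{poisson}
R^{-d}g(RA)\to f(j)\,|A| .
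\end{equation}
Taking a ball for $A$ shows that $f$ is rotation invariant. We write $f(j)=\varphi(|j|)$.

\emph{Step 2: convexity.}
Let $j=\theta j_1+(1-\theta)j_2$ with $0<\theta<1$. Choose a unit vector $n$ orthogonal to $j_1-j_2$. In the unit ball $B$, let $A_k$ be the set where the fractional part of $k\,n\cdot x$ is less than $\theta$, and put
\[
J_k=j_1\mathbf 1_{A_k}+j_2\mathbf 1_{B\setminus A_k}.
\]
This field has no divergence inside $B$, so $\partial J_k$ has a bounded density on the sphere. Since $J_k\to j\mathbf 1_B$ weakly, Lemma~3 gives $\|J_k-j\mathbf 1_B\|_*\to0$. By \eqref{smooth}, \eqref{sub} and \eqref{poisson},
\[
f(j)|B|\le f(j_1)|A_k|+f(j_2)|B\setminus A_k|+\|J_k-j\mathbf 1_B\|_* .
\]
Letting $k\to\infty$ shows that $f$ is convex. Hence $\varphi$ is convex and nondecreasing.

By \eqref{smooth}, $\varphi$ is $1$-Lipschitz. A linear test function in $\|\cdot\|_*$ gives $\varphi(u)\ge u$. By Lemma~2 and Euler's theorem, $\cL(X,0)$ is the length of the shortest closed tour of $X$, so $\varphi(0)=\beta$. Consequently, every supporting line of $\varphi$ on $(0,\infty)$ has slope in $[0,1]$ and intercept in $[0,\beta]$. The function $F(a,v)$ is therefore $\beta$-Lipschitz in $a$ and $1$-Lipschitz in $v$.

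\emph{Step 3: one cube.}
For a closed dyadic cube $Q$, $p\ge0$ and $j\in\R^d$, put
\begin{align*}
Z_N(Q,j)&=\cL(X_N\cap Q,N^\alpha j\mathbf 1_Q),\\
\mathcal E(Q,p)&=|Q|^{1/d}\Big(\int_Q|\pi-p|\Big)^\alpha .
\end{align*}
We claim that almost surely, for all $Q$, $p$ and $j$,
\begin{equation}\label{cube}
\limsup_{N\to\infty}\Big|\frac{Z_N(Q,j)}{N^\alpha}-|Q|F(p^\alpha,|j|)\Big|\le C\mathcal E(Q,p).
\end{equation}
By continuity it suffices to treat rational $p>0$ and rational $j$. By Lemma~5, we may replace $Z_N$ by its mean.

Couple $X_N\cap Q$ with a Poisson process of intensity $Np$ on $Q$, so that their symmetric difference has mean size at most $N\int_Q|\pi-p|+\sqrt N$. By \eqref{smooth} and Jensen's inequality, passing to this process changes the mean by at most $(C\mathcal E(Q,p)+o(1))N^\alpha$. Now dilate space by $(Np)^{1/d}$. The intensity becomes one, and the flux density $N^\alpha j$ becomes $j/p^\alpha$. Then \eqref{poisson} gives \eqref{cube}.

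\emph{Step 4: proof of (a).}
Cover $\Omega$ by the dyadic cubes of one generation that meet it. Let $p_Q$ and $j_Q$ be the averages of $\pi$ and $J^a$ on $Q$. By \eqref{smooth}, \eqref{sub} and \eqref{cube}, the upper limit in (a) is at most
\begin{multline*}
\sum_Q|Q|F(p_Q^\alpha,|j_Q|)+|J^s|(\Omega)\\
+\sum_Q\Big(C\mathcal E(Q,p_Q)+\int_Q|J^a-j_Q|\Big).
\end{multline*}
As the cubes shrink, the averages converge to $\pi$ and $J^a$ in $L^1$. By H\"older's inequality the second line tends to zero. Since $F$ is Lipschitz, the first line tends to $\Lambda_J(\Omega)$.

\emph{Step 5: proof of (b).}
Write $K_N=N^{-\alpha}\vec G_N$ and work along the subsequence. Restrict $G_N$ to a closed dyadic cube $Q$. From each city of $Q$, follow its shot backwards until it reaches $\partial Q$ or its initial point. This selects at most $N$ points of $\partial Q$ and $O(N^\alpha)$ other points. By Lemma~1, they can be connected by closed polygons of total length $o(N^\alpha)$. Hence
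\[
\frac{Z_N(Q,j)}{N^\alpha}\le\mu(Q)+\|\mathbf 1_QK_N-j\mathbf 1_Q\|_*+o(1).
\]

Let $\chi$ be smooth, with $0\le\chi\le\mathbf 1_Q$. The measures
\[
\partial(\chi K_N)=\chi\,\partial K_N-\nabla\chi\cdot K_N
\]
have bounded total variation, so $\|\chi K_N-\chi J\|_*\to0$ by Lemma~3. The total variation of $(\mathbf 1_Q-\chi)K_N$ is at most $\int_Q(1-\chi)\,d\mu+o(1)$. Let $N\to\infty$, and then let $\chi$ increase to the indicator of the interior of $Q$. With \eqref{cube}, this gives
\begin{multline*}
|Q|F(p^\alpha,|j|)\le\mu(Q)+\mu(\partial Q)\\
+|J-j\,dx|(Q)+C\mathcal E(Q,p).
\end{multline*}

Take $p=\pi(x)$ and $j=J^a(x)$, and let $Q$ shrink to $x$. The term $\mu(\partial Q)$ is at most the singular mass of $\mu$ in $Q$. By Lebesgue's differentiation theorem, the last three terms are $o(|Q|)$ for almost every $x$. So the density of $\mu$ is at least $F(\pi^\alpha,|J^a|)$. Finally $\mu\ge|J|$, so the singular part of $\mu$ dominates $|J^s|$.
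\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Let $J$ be admissible. Under the centre-out rule, choose final points whose empirical law tends to the corresponding $\omega$. Let $H_N$ consist of the segments from $y_k$ to $z_k$. By Lemma~3, $\|\vec H_N-N^\alpha J\|_*=o(N^\alpha)$.

Let $G$ be a network in which $X_N$ is connected. By Lemma~2, we can add segments of total length $\|\vec G-\vec H_N\|_*$ so that its boundary becomes $\sum_k(\delta_{z_k}-\delta_{y_k})$. Project all vertices onto $\Omega$. This fixes the cities and the endpoints, and lengthens no edge. By Euler's theorem, the result splits into $M$ shots with the required endpoints and some closed walks. Lemma~4 now gives
\[
T_N\le\cL(X_N,\vec H_N)+2\diam\Omega .
\]
By Proposition~\ref{key}(a), $\limsup N^{-\alpha}T_N\le\Phi$, where for the moment $\Phi$ is an infimum.

Now take an asymptotically optimal sequence. From any subsequence we can extract one along which the normalized arclength measures, fluxes and endpoint measures converge. Let $\mu$ and $J$ be the first two limits. Then $J$ is admissible, and $\mu\ge\Lambda_J$ by Proposition~\ref{key}(b). Hence
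\[
\Phi\le\Lambda_J(\Omega)\le\mu(\Omega)\le\Phi .
\]
So $J$ is a minimizer and $\mu=\Lambda_J$.
\end{proof}

\subsection{The function $\varphi$}
\label{secphi}

Draw uniform cities in the box
\[
B_\lambda=[0,\lambda]\times[0,\lambda^{-1/(d-1)}]^{d-1},
\]
which has volume one. Let $S_N$ be the least length of a scheme whose shots cross the box in the direction of the first basis vector $\mathbf e_1$, with free endpoints on the two faces. Then, almost surely,
\begin{equation}\label{box}
N^{-\alpha}S_N\to\varphi(\lambda m).
\end{equation}
The upper bound is Theorem~\ref{general}, with equidistributed endpoints and $J=\lambda m\,\mathbf e_1\mathbf 1_{B_\lambda}$. For the lower bound, every limit flux satisfies $J(B_\lambda)\cdot\mathbf e_1=\lambda m$. A supporting line of $\varphi$ at $\lambda m$ with slope in $[0,1]$ then gives $\Lambda_J(B_\lambda)\ge\varphi(\lambda m)$, and Proposition~\ref{key}(b) applies. The case $\lambda=1$ is Definition~\ref{defphi}.

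\begin{proof}[Proof of Theorem~\ref{shape}]
Convexity, monotonicity and the first bounds were obtained in Step~2 above.

\emph{Differentiability and (i).}
Take $m=1$ and map $B_1$ linearly onto $B_\lambda$. Uniform cities remain uniform. An edge with displacement $(\xi,\zeta)\in\R\times\R^{d-1}$ acquires length
\[
\lambda\sqrt{\xi^2+\eta|\zeta|^2},\qquad \eta=\lambda^{-2/\alpha}.
\]
The square root is concave in $\eta$, and concavity is preserved by sums, infima and limits. By \eqref{box}, we can write $\varphi(\lambda)=\lambda\,\kappa(\eta)$ with $\kappa$ concave. The right derivative of $\varphi$ is therefore at most its left derivative. Being convex, $\varphi$ is $C^1$.

Since $\kappa(0+)=1$, the ratio
\[
\frac{\kappa(\eta)-1}{\eta}=\lambda^q(\varphi(\lambda)-\lambda)
\]
is nonincreasing in $\eta$, hence nondecreasing in $\lambda$. It is positive for $\lambda<\beta$, hence for all $\lambda>0$.

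To bound it, use the Poisson process of Step~1. Given $u>0$, let $w^{d-1}=2/u$, and let $R$ be a multiple of $w$. Divide $[0,R]^d$ into tubes of width $w$ parallel to $\mathbf e_1$. Send two shots through each tube, and let them visit its cities alternately, in increasing order of the first coordinate. The longitudinal gap $\xi$ from a city to the second next one in its tube has a Gamma law with shape $2$ and rate $2/u$. Thus $\E[1/\xi]=2/u$. The corresponding edge has length at most $\xi+(d-1)w^2/(2\xi)$.

The first and last edges add an excess length $O(R^{d-1})$. The flux is within $O(R^{d-1})$ of $u\,\mathbf e_1\mathbf 1_{[0,R]^d}$ in $\|\cdot\|_*$, and connecting the initial points costs $O(R^{d-1})$ by Lemma~1. Summing over the cities and letting $R\to\infty$, we get
\[
\varphi(u)-u\le(d-1)w^2/u=Cu^{-q}.
\]

\emph{Proof of (ii).}
Draw uniform cities in $[0,1]^d$, let $\Gamma$ be a shortest closed tour through them, and let $M\sim uN^\alpha$. We show that $\Gamma$ can be turned cheaply into $M$ crossing shots in at least one coordinate direction. By \eqref{box}, all $d$ directions have the same limit $\varphi(u)$, so this is enough.

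Fix a direction $i$. Consider the graph whose vertices are the cities and the two faces orthogonal to that direction. Each edge of $\Gamma$ can carry one unit of flow, either way, at no cost. In addition, any two vertices are joined by a \emph{link} of unlimited capacity, whose cost per unit is their Euclidean distance. Let $D_i$ be the least cost of a flow of value $M$ from the first face to the second.

The minimum is attained by an integer flow~\cite{schrijver}. This flow contains $M$ crossing shots which together use each edge of $\Gamma$ at most once, and use links of total length at most $D_i$. Form an undirected multigraph from the unused edges of $\Gamma$ and one extra copy of a link for each use of it. Together with the shots, it has even degree everywhere. Its vertices of odd degree are therefore among the $2M$ endpoints, and by Lemma~1 they can be paired at cost $CM^\alpha=o(N^\alpha)$. It then splits into closed walks. The whole network contains $\Gamma$, so Lemma~4 gives a crossing scheme of length $T(\Gamma)+2D_i+o(N^\alpha)$. Thus, almost surely,
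\begin{equation}\label{price}
\varphi(u)\le\beta+2N^{-\alpha}\min_iD_i+o(1).
\end{equation}

By linear programming duality,
\[
D_i=\max_\psi\Big\{Mh-\sum_{\{x,y\}\in\Gamma}|\psi(x)-\psi(y)|\Big\},
\]
where $\psi$ ranges over the $1$-Lipschitz functions on the cities and the two faces that equal $0$ on the first face and a constant $h$ on the second. Extend a maximizer to a $1$-Lipschitz function $\psi_i$ on the cube. Call its constant $h_i$, and call the sum $V_i$. Since $Mh_i=D_i+V_i$,
\begin{equation}\label{dual}
h_i\ge0,\qquad D_i\le Mh_i,\qquad V_i\le Mh_i .
\end{equation}

Let $\Psi=(\psi_1,\dots,\psi_d)$, $h_-=\min_ih_i$ and $h_+=\max_ih_i$. For $b\in\prod_i[0,h_i]$, the function $\psi_i-b_i$ is nonpositive on one face and nonnegative on the opposite face. By the Poincar\'e--Miranda theorem, $\Psi$ takes the value $b$. So the image of $\Psi$ has volume at least $h_+h_-^{d-1}$.

We now bound this volume from above. Let $U$ be the set of points of the cube within distance $\varepsilon=RN^{-1/d}$ of a city. In the maximum norm, $\Psi(X_N)$ lies on a polygon of length at most $\sum_iV_i\le dMh_+$. Hence $\Psi(U)$ is covered by $1+dMh_+/\varepsilon$ cubes of side $4\varepsilon$. Since $|\det\nabla\Psi|\le1$, the rest of the cube has an image of volume at most $1-|U|$. The mean of $1-|U|$ tends to $e^{-v_dR^d}$, where $v_d$ is the volume of the unit ball. By Markov's inequality, for large $N$ and with probability at least $1/3$,
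\[
h_+h_-^{d-1}\le CR^{d-1}u\,h_++3e^{-v_dR^d}.
\]
Then either $h_-^{d-1}\le2CR^{d-1}u$ or $h_-^d\le6e^{-v_dR^d}$. Choose $R$ so that $e^{-v_dR^d}=u^{d/(d-1)}$. In both cases,
\[
h_-\le Cu^{1/(d-1)}\log^{1/d}(1/u).
\]
By \eqref{dual}, $\min_iD_i\le Mh_-$. Since $\varphi(u)$ is deterministic, \eqref{price} gives (ii).
\end{proof}

\subsection{Centre-out shots}

\begin{proof}[Proof of Theorem~\ref{radial}]
\emph{Step 1: the length.}
The field $J_0=m\rho\,(x/|x|)\,dx$ is admissible, and $\Lambda_{J_0}=m\ell\,\tilde\pi\,dx$. By Theorem~\ref{general}, the first two claims follow if $\Lambda_J=\Lambda_{J_0}$ for every minimizer $J$.

Let $J_r$ be the radial component of $J$ on $\Omega'=\{0<|x|<1\}$. Testing $\partial J$ against radial functions shows that the image of $J_r$ under $x\mapsto|x|$ is $m\,dr$. For $r=|x|\in(0,1)$, put
\[
u(r)=\frac{m\rho(x)}{\pi(x)^\alpha}\in(0,\infty],\qquad \tau(r)=\varphi'(u(r))\in[0,1],
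\]
with $\varphi'(\infty)=1$. Both functions are continuous. Since $\varphi$ lies above its tangents, we have on $\Omega'$
\begin{align}
\Lambda_J&\ge\Lambda_{J_0}+\tau\,(|J|-m\rho\,dx)\label{tangent}\\
&\ge\Lambda_{J_0}+\tau\,(J_r-m\rho\,dx).\label{outward}
\end{align}
The last measure has mass $m\ell$, and $\Lambda_J(\Omega)\le m\ell$. So $\Phi=m\ell$, the measure $\Lambda_J$ is carried by $\Omega'$, and both inequalities are equalities.

\emph{Step 2: the density.}
It remains to prove that $J_r=m\rho\,dx$ where $\tau>0$. Let $(r_1,r_2)$ be a component of $\{\tau>0\}$. By equality in \eqref{outward}, $J$ points radially outwards on the corresponding shell. As it has no divergence there, $J_r=m\,dr\otimes\omega'$ for some probability measure $\omega'$ on the sphere.

Suppose that $\omega'\ne\sigma$. The density of its absolutely continuous part is then less than one on a set of positive measure. By equality in \eqref{tangent} and Fubini's theorem, there is $\theta\in[0,1)$ such that the tangent to $\varphi$ at $u(r)$ also touches $\varphi$ at $\theta u(r)$. This holds for almost every $r\in(r_1,r_2)$ with $u(r)<\infty$. By continuity, for every such $r$,
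\begin{equation}\label{flat}
\varphi'\text{ is constant on }[\theta u(r),u(r)].
\end{equation}

If $r_1>0$, then $\tau(r_1)=0$, so $u(r_1)$ is finite and $\varphi'$ vanishes on $[0,u(r_1)]$. For $r$ slightly larger than $r_1$ we have $\theta u(r)<u(r_1)$. Then \eqref{flat} gives $\tau(r)=0$, a contradiction.

If $r_1=0$, then $u$ is unbounded near $0$, because $|x|^{-d}$ is not integrable. It is also finite somewhere in $(0,r_2)$: either $r_2<1$ and $u(r_2)<\infty$, or $r_2=1$ and $\pi$ is not identically zero. So $u$ takes all large values, and by \eqref{flat} the function $\varphi$ is affine on a half-line. This contradicts Theorem~\ref{shape}(i). Hence $\omega'=\sigma$.

\emph{Step 3: the longest shot.}
The longest shot has length at least $T_N/M$. For the converse, fix $0<\delta<1$. Partition the sphere into finitely many sets $\Sigma$ of positive measure and diameter at most $\delta$. Share out the shots so that $\Sigma$ receives $M_\Sigma\sim\sigma(\Sigma)M$ of them. Pick $z\in\Sigma$, and let $K$ be the closed convex hull of $\Sigma\cup\{0\}$.

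The cities in the cone over $\Sigma$ form an independent sample, of size asymptotic to $\sigma(\Sigma)N$, from the normalized restriction of $\pi$. Apply Theorem~\ref{general} to them in $K$, with all shots going from $0$ to $z$. Up to normalization, an admissible field is the restriction of $J_0$ to the cone, plus the flux of the segments from the points of $\Sigma$ to $z$. Since $F$ is homogeneous and $1$-Lipschitz in $v$, we obtain for large $N$ a family of $M_\Sigma$ shots in $K$ of mean length at most $\ell+2\delta$.

Put $L=\ell+6\delta$, so that this mean is at most $L-4\delta$. If some shot $\gamma_1$ is longer than $L$, then some shot $\gamma_2$ has length $L_2<L$. Parameterize both by arclength. On $K$, the height $x\cdot z$ is smallest at $0$ and largest at $z$. By the intermediate value theorem, there is $t\in[0,L_2]$ such that $\gamma_1(L-L_2+t)$ and $\gamma_2(t)$ have the same height. Both points are within $\delta$ of the axis, hence within $2\delta$ of each other.

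Exchange the tails of the two shots at these points, using two new segments. One new shot has length in $[L,L+2\delta]$, and we set it aside. The total length has grown by at most $4\delta$, so the remaining shots still have mean length at most $L-4\delta$. Repeating the operation, we reach a scheme with no shot longer than $\ell+8\delta$. Finally let $\delta\to0$ along a sequence.
\end{proof}

\section{Algorithm}
\label{algo}

To design a sampling pattern, one has to invert \eqref{law}. Algorithm~\ref{alg} does so.

\begin{algorithm}
\KwIn{$\tilde\pi$: a radial target density.\\
$M$: a number of shots.\\
$\ell>1$: a length per shot.}
\KwOut{$M$ centre-out shots.}
\Begin{
Solve $F(a(x),\rho(x))=\ell\,\tilde\pi(x)$ for $a(x)\ge0$.\\
Set $Z=\int_\Omega a^{1/\alpha}$ and $\pi=a^{1/\alpha}/Z$.\\
Draw $N=\lceil ZM^{1/\alpha}\rceil$ independent cities from $\pi$.\\
Compute a shortest centre-out scheme through them.}
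\caption{Multi-shot sampling with a given density.\label{alg}}
\end{algorithm}

\paragraph{Choosing the target $\tilde\pi$}
Not every target can be reached, because each shot has to cross each sphere. Apart from integrability, this is the only obstruction.

\begin{corollary}\label{inverse}
Let $\tilde\pi$ be a radial density, continuous on $\{0<|x|<1\}$. Let $\ell>1$ and $\Delta=\ell\tilde\pi-\rho$. The pair $(\tilde\pi,\ell)$ arises in Theorem~\ref{radial} if and only if $\Delta\ge0$ and
\[
\int_\Omega\Big(\Delta^{d/(d-1)}+\frac{\sqrt\Delta}{|x|^{(d+1)/2}}\Big)dx<\infty .
\]
In that case $(\pi,m)$ is unique, and is given by Algorithm~\ref{alg} with $m=Z^{-\alpha}$.
\end{corollary}

\begin{proof}
With $a=\pi^\alpha/m$, equation \eqref{law} reads
\begin{equation}\label{inv}
a\,\big(\varphi(\rho/a)-\rho/a\big)=\Delta .
\end{equation}
By Theorem~\ref{shape}, $\varphi(u)-u$ is positive, nonincreasing and comparable to $\min(1,u^{-q})$. As a function of $a$, the left side is therefore an increasing homeomorphism of $[0,\infty)$, comparable to $\min(a,a^{2/\alpha}\rho^{-q})$. A solution exists exactly when $\Delta\ge0$. It is then unique and continuous in $x$, and $a^{1/\alpha}$ is comparable to $\Delta^{1/\alpha}+(\Delta\rho^q)^{1/2}$. So the integral condition says that $Z<\infty$. Also $Z>0$, since $\int\Delta=\ell-1$. The normalization of $\pi$ forces $m=Z^{-\alpha}$.
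\end{proof}

The integral is finite whenever $\Delta$ is bounded.

\paragraph{Evaluating $\varphi$}
We have no closed form for $\varphi$, and none is known even for $\varphi(0)=\beta$. It depends only on the dimension, so it can be tabulated once from Definition~\ref{defphi}.

\paragraph{Solving the routing problem}
As usual with several salesmen~\cite{bh}, one can add $M$ copies of a depot and solve a single asymmetric TSP. Going from a depot to a city $x$ costs $|x|$, going back costs $1-|x|$, and going from one depot to another costs $1$. Any solver with vanishing relative error gives the same limit density. Step~3 above shows how to balance the shots at a small extra cost.

\section{Consequences in MRI}
\label{mri}

The first consequence is that one acquisition involves two correction exponents. By \eqref{inv} and Theorem~\ref{shape},
\[
Z\pi\sim
\begin{cases}
(\ell\tilde\pi/\beta)^{d/(d-1)}&\text{as }\ell\tilde\pi/\rho\to\infty,\\[2pt]
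\big(\rho^q(\ell\tilde\pi-\rho)/c(d)\big)^{1/2}&\text{as }\ell\tilde\pi/\rho\to1 .
\end{cases}
\]
In the plane, the rule $\pi\propto\tilde\pi^2$ of~\cite{cckw} remains correct where the target is much denser than the spokes. Where the spokes supply most of the target, it must be replaced by $\pi\propto|x|^{-3/2}\sqrt{\ell\tilde\pi-\rho}$.

The second consequence concerns the cost of dividing an acquisition into shots. Write $\Phi(m)$ for the centre-out limit in Theorem~\ref{general}, so that $\Phi(0)=\beta\int\pi^\alpha$. Adding straight spokes to a single tour would cost $m$. The true cost is of smaller order.

\begin{corollary}\label{free}
Let $\pi$ be bounded above and bounded away from zero on the unit ball. There is $C=C(d,\pi)$ such that, for small $m>0$,
\[
C^{-1}\le\frac{\Phi(m)-\Phi(0)}{m^{d/(d-1)}}\le C\log^{1+1/d}(1/m).
\]
\end{corollary}

\begin{proof}
Each shot has length at least $r$ in $\{|x|\le r\}$. Outside this ball, any limit arclength measure dominates $\beta\pi^\alpha dx$. Hence $\Phi(m)-\Phi(0)\ge mr-Cr^d$. Taking for $r$ a small multiple of $m^{1/(d-1)}$ gives the lower bound.

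For the upper bound, use the field $J_0$. With $u=m\rho/\pi^\alpha$,
\[
\Phi(m)-\Phi(0)\le\int_\Omega\pi^\alpha\,(\varphi(u)-\beta)\,dx .
\]
Let $r$ be a large multiple of $m^{1/(d-1)}$. On $\{|x|\le r\}$ the integrand is at most $m\rho$, which contributes $mr$. Elsewhere $m/C\le u\le1/2$, and Theorem~\ref{shape}(ii) bounds the integrand by $Cm^{d/(d-1)}|x|^{-d}\log^{1/d}(1/m)$. Integrating gives the result.
\end{proof}

\section{Conclusion}

When a travelling salesman acquisition is divided into shots of bounded length, its density is no longer a power of the density of the cities. It is described by a convex flow problem, which we solved and inverted in the radial case. The results are asymptotic and have not been tested on images, and curvature constraints are not treated. For non-radial densities, Theorem~\ref{general} gives the limit length and describes every limit point of the distribution, but we have not proved that this limit point is unique. We also do not know whether $\varphi$ is strictly convex, or whether the logarithm in Corollary~\ref{free} is needed.

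\end{document}
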